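# On the Number of Source Domains Needed to Learn Domain-Invariant Representations Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for domain generalization seek features that have the same distribution in every source domain. We ask how many sources such methods need when their running time is limited. Our model has an unknown $r$-dimensional linear representation of $d$-dimensional data that is exactly invariant. Subject to this constraint, the moments up to a fixed order $p$ shift at random.

For $r=d^\gamma$ and large $p$, two sources determine the representation. Finding it has a phase transition at $r=\sqrt d$. Above this point, two sources suffice in polynomial time. Below it, even polynomials of degree $d^{\Omega(1)}$ need $d^{1-o(1)}$ sources, however much data each source provides. For every $r$ and $p\ge2$, we identify the threshold as $\min_{q\le p}d^q/r^{2q-2}$ sources, up to factors polynomial in the degree. For a constant number of sources and discrete shifts, the $\sqrt d$ barrier holds for all polynomial-time algorithms under the hypergraph planted clique conjecture.

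## 1 Introduction

In domain generalization (DG), a learner trains on several source domains and is tested on a target that it has never seen. New domains are usually much more expensive than new samples, and standard benchmarks contain only a handful [10]. A common strategy is to learn a *domain-invariant* (DI) representation by aligning the feature distributions of the sources. Phung et al. [17] call the result a *compressed DI representation* and analyze its benefits and costs. Their target bounds retain a discrepancy between target and source features, which a DG learner cannot observe. It remains to know when alignment on the sources yields features that are also invariant on the target.

The known answers for linear representations are far apart. Guarantees for invariant risk minimization need a number of sources linear in the dimension [1, 19]. Logarithmically many sources [6], or even two [25], suffice if the spurious features are independent of the invariant ones given the label. Alignment itself promises no such independence. The background of an image, for example, may depend on the object in a different way in each domain.

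We drop the independence assumption and answer two questions: (1) how many sources suffice to determine a DI representation, and (2) how many an efficient learner needs to find it. Our contributions are as follows.

- In Section 2.2, we show that about $p!\,d/r^{p-1}$ shifted sources determine an $r$-dimensional DI representation when moments up to order $p$ shift. For $r=d^\gamma$ and large $p$, two sources are enough.
- In Section 2.3, we give a polynomial-time learner that uses on the order of $K_*=\min_{q\le p}d^q/r^{2q-2}$ sources.
- In Section 2.4, we prove our main result, a matching lower bound for low-degree polynomials. It holds for every $r$, with exact invariance and unlimited data in each domain. We complement it with a reduction from hypergraph planted clique.
- In Section 2.5, we translate these results into statements about classification on the target.

For $r\le\sqrt d$ we have $K_*=d$, which is the cost of aligning only the means. In this regime, higher moments reduce the statistical requirement from about $d$ sources to two, yet they give a low-degree learner essentially no help. To our knowledge, this is the first tight statistical-computational gap for DI representations that is measured in the number of domains.

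## 2 Our Main Theory

### 2.1 Notations

Let $1\le r<d$, $p\ge2$ and $K\ge2$. Put $\alpha=r/d$ and $m=K-1$. We write $P_V$ for the orthogonal projection onto a subspace $V\subset\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{op}$ is the operator norm. The space $\mathrm{Sym}^q(\mathbb R^n)$ of symmetric tensors has dimension $s_q(n)=\binom{n+q-1}{q}$. A tensor $T$ of order $q$ *vanishes on* $V$ if $P_V^{\otimes q}T=0$.

Let $\nu$ be a centered sub-Gaussian law of variance one. Constants $C,c>0$ depend only on $p$ and $\nu$.

**Definition 1 (random shifts).** *Draw a uniformly random orthonormal basis $u_1,\dots,u_d$. Let $U=\mathrm{span}(u_1,\dots,u_r)$ and $P=P_U$. The basis induces an orthonormal basis of $\mathrm{Sym}^q(\mathbb R^d)$, indexed by multisets of size $q$ from $[d]$.*

*For $e\in[m]$ and $q\in[p]$, the tensor $T_{e,q}$ has coordinate zero at each multiset contained in $[r]$. All other coordinates are independent with law $\nu$. We write $T=(T_{e,q})_{e,q}$.*

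The shifts are *Gaussian* if $\nu=N(0,1)$. In that case $T_{e,q}$ is a standard Gaussian tensor conditioned to vanish on $U$.

We now turn these tensors into domains. Let $\varphi$ and $\varphi_s$ be the densities of $N(0,I)$ and $N(0,sI)$, where $s=1-1/d$. Set $\psi_0=\varphi$ and

$$\psi_e=\varphi+\tau\sum_{q=1}^p\frac{(-1)^q}{q!}\langle T_{e,q},\nabla^q\varphi_s\rangle,\qquad e\in[m].\tag{1}$$

In source $e\in\{0,\dots,m\}$, the label $Y$ is uniform on $\{\pm1\}$ and $X=Y\mu+\xi$. Here $\mu$ is a fixed known vector, and $\xi\sim\psi_e$ is independent of $Y$. An unknown invertible linear mixing of $X$ can be reduced to a rotation by whitening with source $0$, so we omit it.

We call $V$ *aligned* if $P_VX$ has the same law in all $K$ sources. This is the constraint that defines compressed DI representations in [17].

**Proposition 2.** *The function $\psi_e$ is a probability density whenever $\tau\max_q\|T_{e,q}\|\le cd^{-p/2}$. A subspace is aligned if and only if every $T_{e,q}$ vanishes on it. Each $\tau T_{e,q}$ is a fixed linear function of the differences between the moments of $\psi_e$ and $\psi_0$ of order at most $q$.*

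We take $\tau=c'd^{-p}$ for a small constant $c'$. This is admissible with probability $1-CKe^{-cd}$. On the exceptional event we shrink $\tau$, which does not change the aligned subspaces.

By Proposition 2, $U$ is aligned, and knowing the source distributions amounts to knowing $T$. We therefore give $T$ to the learner. Our upper bounds in Theorems 3(ii) and 4 tolerate inverse-polynomial errors in $T$, so they need only polynomially many samples per source. The representation to be learned is $g(x)=Px$.

### 2.2 When the Sources Determine the Representation

**Theorem 3.**

*(i) Let the shifts be Gaussian and $(p,K)\ne(2,2)$. Suppose that*

$$(K-1)\left[\binom{r+p}{p}-1\right]>r(d-r).$$

*Then almost surely $U$ is the only aligned subspace of dimension $r$.*

*(ii) For any $\nu$ and $\eta\in(0,1)$, suppose that $(K-1)r^{p-2}\ge Cd\log(d/\eta)$. With probability at least $1-Ce^{-cd}$, every $r$-dimensional $V$ with $\|P_V-P\|_{op}\ge\eta$ satisfies*

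$$\Big(\frac1m\sum_{e=1}^m\|P_V^{\otimes p}T_{e,p}\|^2\Big)^{1/2}\ge\frac\eta8 .$$

Part (i) follows from a classical dimension count. Part (ii) shows that a global minimizer of the empirical moment-matching loss is close to $U$. It does not provide an efficient way to find that minimizer.

### 2.3 Learning the Representation in Polynomial Time

Define

$$K_q=\frac{d^q}{r^{2q-2}}=d\Big(\frac d{r^2}\Big)^{q-1},\qquad K_*=\min_{1\le q\le p}K_q .$$

Reshape $T_{e,q}$ as a $d\times d^{q-1}$ matrix $\bar T_{e,q}$. Let $\hat P_q$ project onto the eigenvectors of $\sum_e\bar T_{e,q}\bar T_{e,q}^\top$ that belong to its $r$ *smallest* eigenvalues. This takes time $Kd^{O(q)}$.

**Theorem 4.** *For any $\nu$ and $q\le p$, with probability at least $1-2e^{-d}$,*

$$\|\hat P_q-P\|_{op}\le C\sqrt{\frac{K_q}{K-1}} .$$

Each additional moment multiplies the required number of sources by $d/r^2$. Higher moments therefore help this learner exactly when $r>\sqrt d$.

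### 2.4 Trade-off between Domains and Computation

We measure computation by polynomial degree, as is standard for planted problems [21, 22]. Polynomials of logarithmic degree capture spectral methods through power iteration, and their failure is widely used as evidence against polynomial-time algorithms. The density (1) is affine in $T$. Hence polynomials in $T$ include polynomials in the source expectations of arbitrary test functions.

The trivial estimate $\alpha I$ of $P$ has squared error $r(1-\alpha)$.

**Theorem 5.** *Let the shifts be Gaussian, let $D\ge1$, and put*

$$\lambda=(K-1)\max_{1\le q\le p}\frac{(2pD)^{24q}}{K_q}.$$

*Every matrix-valued polynomial $f$ of degree at most $D$ satisfies*

$$\big|\mathbb E\langle f(T),P-\alpha I\rangle\big|\le\sqrt{r\lambda}\,\big(\mathbb E\|f(T)\|^2\big)^{1/2}.\tag{2}$$

*Consequently,*

$$\mathbb E\|f(T)-P\|^2\ge r(1-\alpha-\lambda).$$

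The theorem is unconditional and has no hidden constants. For fixed $p$ and polylogarithmic degree, it matches Theorem 4 up to polylogarithmic factors. It also permits $p$ to grow. If $r\le d^{1/2-\varepsilon}$ and $K\le d^{1-\varepsilon}$, then $\lambda\to0$ even when both $p$ and $D$ are small powers of $d$.

The next result covers all efficient algorithms. It uses the search form of the *hypergraph planted clique conjecture* [5, 15], which states the following. Fix $h\ge2$ and $0<\gamma<1/2$. Plant a clique of prescribed size $\Theta(n^\gamma)$ in a random $h$-uniform hypergraph on $n$ vertices with edge probability $1/2$. Then no randomized polynomial-time algorithm finds a clique of that size with probability at least $1/2$ for all large $n$.

**Theorem 6.** *Assume this conjecture. Fix $K,p\ge2$ and $0<\gamma<1/2$, and let $r=\lfloor d^\gamma\rfloor$. Let $\nu$ be the symmetric three-point law of variance one with $\nu(\{0\})=2^{-1/(K-1)}$. Then no randomized polynomial-time algorithm, given $T$, achieves $\|\hat P-P\|_{op}<1/2$ with probability at least $2/3$ for all large $d$.*

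Theorems 3(ii) and 4 apply to this $\nu$. For large $p$, the problem is therefore statistically solvable, and the exponent $1/2$ cannot be raised. For Gaussian shifts we obtain the following picture.

**Corollary 7.** *Let the shifts be Gaussian and $r=\lfloor d^\gamma\rfloor$ with $0<\gamma<1$. Fix $a>0$, and let $p$ be a sufficiently large constant depending on $\gamma$ and $a$. As $d\to\infty$:*

1. *Two sources determine $U$. Polynomially many samples from them suffice, with high probability, for operator-norm error $d^{-a}$.*
2. *If $\gamma>1/2$, this error is attained from two sources in polynomial time.*
3. *If $\gamma\le1/2$ and $K\le d^{1-\varepsilon}$ for a fixed $\varepsilon>0$, every polynomial of degree at most $d^{\varepsilon/(25p)}$ has mean squared error at least $(1-o(1))r$. With $d-r+1$ sources, linear algebra recovers $U$ exactly.*

### 2.5 Consequences for the Target Loss

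A *target* is any law of $(X,Y)$ under which $(PX,Y)$ has the same law as in the sources. All other features may behave arbitrarily. Normalize $\|\mu\|^2=\rho^2/\alpha$ with $\rho>0$, so that $\mathbb E\|P\mu\|^2=\rho^2$. Let $\Phi$ be the standard normal distribution function.

**Corollary 8.**

*(i) The classifier $\mathrm{sign}\langle P\mu,x\rangle$ has error $\Phi(-\|P\mu\|)$ on every target. No classifier has smaller worst-case target error.*

*(ii) Suppose that $\|\hat P-P\|_{op}\le\eta$. On every target with $\|\mathbb EXX^\top\|_{op}\le R^2$, using $\hat P\mu$ in place of $P\mu$ increases the error by at most $2(\eta R\|\mu\|/\|P\mu\|)^{2/3}$.*

*(iii) On the target $X=YP\mu+N(0,I)$, the linear classifier $w$ has error $\Phi(-\langle w,P\mu\rangle/\|w\|)$. For Gaussian shifts, every polynomial $w(T)$ of degree at most $D$ satisfies*

$$\mathbb E\langle w(T),P\mu\rangle\le\rho\,(\sqrt\alpha+\sqrt\lambda)\,\big(\mathbb E\|w(T)\|^2\big)^{1/2}.$$

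The target in (iii) is a mild one, since its spurious features merely stop predicting the label. Even there, when $\lambda\to0$, a low-degree learner obtains only a vanishing fraction of the invariant classifier's margin, in the averaged sense above.

## 3 Examples

The table lists three cases with $r=d^\gamma$. Entries in the last column are tight up to factors $d^{o(1)}$, for polynomials of degree $d^{o(1)}$. A value below two means that two sources suffice.

| Moments that shift | Sources sufficient to determine $U$ | Sources for efficient learning |
|---|---|---|
| $p=2$ | $2d/r+2$ | $\min\{d,\ d^2/r^2\}$ |
| $p=3$ | $6d/r^2+2$ | $\min\{d,\ d^3/r^4\}$ |
| large constant $p$ | $2$ | $d$ if $\gamma\le\frac12$, and $2$ if $\gamma>\frac12$ |

The first row is the setting of mean and covariance alignment [16, 23]. For $r\ge\sqrt d$, efficiency squares the number of sources.

The transition in the last row is abrupt. With $r=d^{0.45}$, four moments of two sources determine the representation, but low-degree learners need $d^{1-o(1)}$ sources. With $r=d^{0.6}$, they need about $d^{0.8}$ sources when two moments shift, and only two sources when seven moments shift.

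## 4 Related Works

*Number of domains.* Arjovsky et al. [1] require more than $d-r+d/r$ sources for linear invariant risk minimization, and Rosenfeld et al. [19] show that linear growth is necessary for that method. Chen et al. [6] and Wang et al. [25] need far fewer sources under conditional independence. That assumption puts $U$ in the kernel of every covariance difference. Here the differences vanish only as forms on $U$, which is a nonlinear condition. The case $p=2$ is also known as stationary subspace analysis [13, 24].

The dimension count behind Theorem 3(i) comes from the study of linear spaces on complete intersections [3, 8], and we claim no novelty for it. The estimator in Theorem 4 is a form of tensor unfolding [18].

*Hardness of invariance.* Gu et al. [9] prove worst-case NP-hardness for invariant causal prediction. Zhou et al. [26] obtain conditional hardness of invariant-subspace recovery from a sparse planted problem. Our main lower bound involves no sparsity, allows unlimited data, and locates the number of domains at which the problem becomes easy.

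For $p=2$ our problem is a real analogue of key recovery in the Oil and Vinegar signature scheme [12]. The correspondence between independent sets and isotropic subspaces, on which Theorem 6 builds, appears in [4].

*Low-degree lower bounds.* The closest results that we know concern detection of a negative spike [2] and of a single planted solution to a random polynomial system [11]. We treat estimation of a subspace of any dimension. This matters because detection is already easy from $\|T\|$ in much of the range where estimation is hard.

Our proof takes the use of cumulants from Schramm and Wein [21] and the dual-certificate viewpoint from Sohn and Wein [22]. The Gaussian bound of [21] requires additive noise that is independent of the signal. Exact invariance leaves no such noise, and Appendix C removes that requirement. Lemma 9 uses the standard loop-equation method for Haar measure [7].

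## 5 Conclusion

Two sources can determine a DI representation that low-degree learners cannot find from almost $d$ sources. In the random-shift model, the threshold is $\min_{q\le p}d^q/r^{2q-2}$. A bounded number of sources becomes enough once the invariant dimension exceeds $\sqrt d$ by a polynomial factor and enough moments shift.

The results concern linear representations and random shifts. The bound for growing $K$ is proved for low-degree polynomials. The bound for all polynomial-time algorithms is conditional, and it covers constant $K$ with a discrete shift law. A reduction for Gaussian shifts with $K=d^{1-\varepsilon}$ remains open.

## References

[1] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

[2] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.

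[3] F. Bastianelli, C. Ciliberto, F. Flamini, P. Supino. On complete intersections containing a linear subspace. Geom. Dedicata, 2020.

[4] X. Bei, S. Chen, J. Guan, Y. Qiao, X. Sun. From independent sets and vertex colorings to isotropic spaces and isotropic decompositions. ITCS, 2020.

[5] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.

[6] Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, A. Risteski. Iterative feature matching: toward provable domain generalization with logarithmic environments. NeurIPS, 2022.

[7] B. Collins, A. Guionnet, E. Maurel-Segala. Asymptotics of unitary and orthogonal matrix integrals. Adv. Math., 2009.

[8] O. Debarre, L. Manivel. Sur la variété des espaces linéaires contenus dans une intersection complète. Math. Ann., 1998.

[9] Y. Gu, C. Fang, Y. Xu, Z. Guo, J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

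[10] I. Gulrajani, D. Lopez-Paz. In search of lost domain generalization. ICLR, 2021.

[11] J.-T. Hsieh, P. Kothari. Algorithmic thresholds for refuting random polynomial systems. SODA, 2022.

[12] A. Kipnis, J. Patarin, L. Goubin. Unbalanced Oil and Vinegar signature schemes. EUROCRYPT, 1999.

[13] F. Király, P. von Bünau, F. Meinecke, D. Blythe, K.-R. Müller. Algebraic geometric comparison of probability distributions. JMLR, 2012.

[14] V. Leonov, A. Shiryaev. On a method of calculation of semi-invariants. Theory Probab. Appl., 1959.

[15] Y. Luo, A. Zhang. Open problem: average-case hardness of hypergraphic planted clique detection. COLT, 2020.

[16] X. Peng, Q. Bai, X. Xia, Z. Huang, K. Saenko, B. Wang. Moment matching for multi-source domain adaptation. ICCV, 2019.

[17] T. Phung, T. Le, L. Vuong, T. Tran, A. Tran, H. Bui, D. Phung. On learning domain-invariant representations for transfer learning with multiple sources. NeurIPS, 2021.

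[18] E. Richard, A. Montanari. A statistical model for tensor PCA. NeurIPS, 2014.

[19] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021.

[20] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.

[21] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.

[22] Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. STOC, 2025.

[23] B. Sun, K. Saenko. Deep CORAL: correlation alignment for deep domain adaptation. ECCV Workshops, 2016.

[24] P. von Bünau, F. Meinecke, F. Király, K.-R. Müller. Finding stationary subspaces in multivariate time series. Phys. Rev. Lett., 2009.

[25] H. Wang, H. Si, B. Li, H. Zhao. Provable domain generalization via invariant-feature subspace recovery. ICML, 2022.

[26] Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, R. Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.

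---

The appendices give all proofs.

- Appendix A proves Proposition 2 and Theorem 3.
- Appendix B proves Theorem 4.
- Appendix C proves Theorem 5.
- Appendix D proves Theorem 6 and the two corollaries.

Appendices A and B use the Hanson–Wright inequality [20]. If $z$ has independent coordinates of law $\nu$, then

$$\Pr\big(|z^\top Az-\mathrm{tr}A|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|A\|^2},\frac t{\|A\|_{op}}\Big\}\Big).\tag{3}$$

## Appendix A: Identification of the Representation

**Proof of Proposition 2.** The tensor $\nabla^q\varphi_s/\varphi_s$ is a linear combination, with bounded coefficients, of permutations of the tensors $x^{\otimes(q-2i)}\otimes I^{\otimes i}$. Also $\varphi_s/\varphi\le2e^{-\|x\|^2/(2d)}$. Together these give $\|\nabla^q\varphi_s\|\le Cd^{q/2}\varphi$. Under the stated condition, $\varphi/2\le\psi_e\le3\varphi/2$. The derivative terms integrate to zero, so $\psi_e$ is a density.

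Its characteristic function is

$$e^{-\|\omega\|^2/2}+\tau e^{-s\|\omega\|^2/2}\sum_{q=1}^p\frac{i^q}{q!}\langle T_{e,q},\omega^{\otimes q}\rangle .$$

The characteristic function of $X$ is this expression times $\cos\langle\omega,\mu\rangle$. That factor is nonzero on a dense subset of every subspace. So $V$ is aligned exactly when the displayed sum vanishes on $V$ for every $e$, that is, when each homogeneous part vanishes on $V$.

Finally, define polynomial tensors $h_q$ by

$$e^{\langle\omega,x\rangle-s\|\omega\|^2/2}=\sum_q\frac{\langle h_q(x),\omega^{\otimes q}\rangle}{q!}.$$

Integrating against $\psi_e-\psi_0$ gives $\int h_q\,(\psi_e-\psi_0)=\tau T_{e,q}$. ∎

The second moment of $h_q$ under $\psi_e$ is polynomial in $d$. Empirical averages therefore estimate $T$ to any inverse-polynomial accuracy from polynomially many samples.

**Proof of Theorem 3(i).** Condition on $U$. Identify $T$ with an $m$-tuple of polynomials of degree at most $p$ that vanish on $U$. It has a density on the vector space $\mathcal T$ of such tuples. Put $N(x)=\binom{x+p}p-1$.

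For $1\le j\le\min(r,d-r)$, consider the $r$-dimensional subspaces $V$ with $\dim(V\cap U)=r-j$. They form a manifold of dimension $j(r-j)+j(d-r)=j(d-j)$.

A polynomial on $V$ that vanishes on $V\cap U$ extends, with the same degree, to a polynomial that vanishes on $U$. This is seen in a basis adapted to both subspaces. Hence vanishing on $V$ imposes exactly $m[N(r)-N(r-j)]$ independent linear conditions on $\mathcal T$. The pairs $(V,T)$ with $T$ vanishing on $V$ thus form a manifold of dimension $\dim\mathcal T-G(j)$, where

$$G(j)=m[N(r)-N(r-j)]-j(d-j).$$

If $G(j)>0$, the projection of this manifold to $\mathcal T$ has measure zero.

We have $G(0)=0$, and $G(r)>0$ by hypothesis. The second differences of $G$ on $\{0,\dots,r\}$ are at most $2-m\binom p2$, which is nonpositive because $(p,m)\ne(2,1)$. By concavity, $G(j)>0$ for all $1\le j\le r$. ∎

**Proof of Theorem 3(ii).** Condition on the basis, and put $\mathcal R(V)=\sum_e\|P_V^{\otimes p}T_{e,p}\|^2$. Let $\theta_1,\dots,\theta_r$ be the principal angles between $V$ and $U$, and let $\theta=\max_i\sin\theta_i=\|P_V-P\|_{op}$.

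The quantity $\mathcal R(V)$ is a positive semidefinite quadratic form in the free coordinates of $T$. Its matrix $A$ has the same nonzero eigenvalues as $m$ copies of $P_V^{\otimes p}(I-P^{\otimes p})P_V^{\otimes p}$ on $\mathrm{Sym}^p(V)$. That operator has eigenvalues $1-\prod_{i\in\beta}\cos^2\theta_i$, where $\beta$ ranges over multisets of size $p$ from $[r]$.

All these eigenvalues are at most $p\theta^2$, and at least $s_{p-1}(r)$ of them are at least $\theta^2$. For $\theta>0$ we get

$$\mathrm{tr}A\ge m\theta^2,\qquad \frac{\mathrm{tr}A}{\|A\|_{op}}\ge cmr^{p-1}.$$

Since $\|A\|^2\le\|A\|_{op}\,\mathrm{tr}A$, inequality (3) shows that $\mathcal R(V)\ge m\theta^2/4$ except with probability $2e^{-cmr^{p-1}}$.

Take an operator-norm $\delta$-net of the rank-$r$ projections, with $\delta=\eta/(16pd^{p/2})$. A volume bound gives such a net with at most $(C/\delta)^{dr}$ points. By the hypothesis on $K$, the bound on $\mathcal R$ holds on the whole net with probability at least $1-e^{-d}$.

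By (3) again, $\sum_e\|T_{e,p}\|^2\le4md^p$ with probability at least $1-2e^{-cd}$. On this event, $\sqrt{\mathcal R/m}$ is $2pd^{p/2}$-Lipschitz in $P_V$. If $\|P_V-P\|_{op}\ge\eta$, the net point nearest to $P_V$ is at distance at least $\eta/2$ from $P$. Therefore $\sqrt{\mathcal R(V)/m}\ge\eta/4-\eta/8=\eta/8$. ∎

## Appendix B: The Spectral Learner

**Proof of Theorem 4.** Condition on the basis and put $M=\sum_e\bar T_{e,q}\bar T_{e,q}^\top$.

*The mean.* The mean of $M$ depends only on second moments, so we may compute it for Gaussian shifts. A standard Gaussian tensor $W\in\mathrm{Sym}^q(\mathbb R^n)$ satisfies $\mathbb E\bar W\bar W^\top=(s_q(n)/n)I$, by rotation invariance and a trace computation. Adding to $T_{e,q}$ an independent standard Gaussian element of $\mathrm{Sym}^q(U)$ gives a standard Gaussian tensor on $\mathbb R^d$. Hence

$$\mathbb EM=m\frac{s_q(d)}dI-m\frac{s_q(r)}rP .$$

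The bottom eigenspace is $U$, and the eigenvalue gap is at least $mr^{q-1}/q!$.

*The fluctuations.* For a unit vector $x$, we have $x^\top Mx=\sum_e\|\bar T_{e,q}^\top x\|^2$. This is a quadratic form in the free coordinates, with operator norm at most one and rank at most $md^{q-1}$. Apply (3) on a $1/4$-net of the unit sphere of size at most $9^d$. With probability at least $1-2e^{-d}$,

$$\|M-\mathbb EM\|_{op}\le C\big(\sqrt{md^q}+d\big).$$

The theorem is trivial if $q=1$ and $m<d$. In every other case $d\le\sqrt{md^q}$.

The Davis–Kahan theorem bounds $\|\hat P_q-P\|_{op}$ by $2\|M-\mathbb EM\|_{op}$ divided by the gap. This is at most $C\sqrt{K_q/m}$. ∎

## Appendix C: The Low-Degree Lower Bound

We construct a small random matrix that has the same correlation as $P-\alpha I$ with every low-degree polynomial of $T$. Its size is controlled by cumulants of $P$, which we bound first.

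We write $\kappa$ for joint cumulants. For tensor arguments, $\kappa$ denotes the tensor of joint cumulants of their entries. We use the Leonov–Shiryaev formula [14]. For disjoint index sets $G_0,\dots,G_j$,

$$\kappa\Big(\prod_{x\in G_0}Z_x,\dots,\prod_{x\in G_j}Z_x\Big)=\sum_\pi\prod_{B\in\pi}\kappa(Z_x:x\in B).\tag{4}$$

The sum runs over the partitions $\pi$ of $\bigcup_iG_i$ whose blocks, together with the sets $G_i$, form a connected hypergraph.

### C.1 Cumulants of a random projection

**Lemma 9.** *For $1\le n\le d/4$, the $n$-th cumulant tensor of $P$ satisfies*

$$\|\kappa(P,\dots,P)\|\le(16n^3)^n\,r\,d^{-n/2}.$$

*Proof.* *Integration by parts.* For $i<j$ let $J_{ij}=E_{ij}-E_{ji}$. Let $\partial_{ij}$ be the derivative along $P\mapsto e^{tJ_{ij}}Pe^{-tJ_{ij}}$, so that $\partial_{ij}P=[J_{ij},P]$. We have $\sum J_{ij}^2=-(d-1)I$ and $\sum J_{ij}PJ_{ij}=P-rI$. Therefore

$$\sum_{i<j}\partial_{ij}^2P=-2d(P-\alpha I).$$

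For symmetric $A$, write $Z_A=\mathrm{tr}(AP)$. Then $\partial_{ij}Z_A=\mathrm{tr}(J_{ij}[P,A])$, and

$$\sum_{i<j}\partial_{ij}Z_A\,\partial_{ij}Z_B=-2\,\mathrm{tr}([P,A][P,B])=4\,\mathrm{tr}(ABP)-4\,\mathrm{tr}(APBP).$$

The law of $P$ is rotation invariant, so $\mathbb E\,\partial_{ij}F=0$ for every smooth $F$. It follows that

$$\mathbb E\big[(Z_A-\mathbb EZ_A)e^{Z_B}\big]=\frac2d\,\mathbb E\big[(\mathrm{tr}(ABP)-\mathrm{tr}(APBP))e^{Z_B}\big].$$

Divide by $\mathbb Ee^{Z_B}$, set $A=A_0$ and $B=\sum_{i=1}^nt_iA_i$, and differentiate once in each $t_i$ at zero. This gives

$$\kappa(Z_{A_0},\dots,Z_{A_n})=\frac2d\sum_{i=1}^n\kappa\Big(\mathrm{tr}(A_0A_iP)-\mathrm{tr}(A_0PA_iP),\ (Z_{A_l})_{l\in[n]\setminus\{i\}}\Big).\tag{5}$$

*Entrywise bound.* Let $M_n$ be the largest absolute value of a joint cumulant of $n$ entries of $P$. Take each $A_i$ of the form $(E_{xy}+E_{yx})/2$. Then $\mathrm{tr}(A_0A_iP)$ is a combination of entries of $P$, and $\mathrm{tr}(A_0PA_iP)$ is a combination of products of two entries. In both cases the absolute values of the coefficients sum to at most one. By (4) and (5),

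$$M_{n+1}\le\frac{2n}d\Big[M_n+M_{n+1}+\sum_{i=0}^{n-1}\binom{n-1}iM_{i+1}M_{n-i}\Big].$$

For $4n\le d$, the term $M_{n+1}$ on the right can be absorbed at the cost of a factor two.

We claim that $M_n\le\gamma_nrd^{-n}$, where $\gamma_n=8^{n-1}((n-1)!)^2$. This holds for $n=1$, since $M_1=r/d$. For the inductive step, note that $r^2d^{-n-1}\le rd^{-n}$ and $\binom{n-1}i\gamma_{i+1}\gamma_{n-i}\le\gamma_n$. Hence

$$M_{n+1}\le4n(n+1)\gamma_nrd^{-n-1}\le\gamma_{n+1}rd^{-n-1}.$$

*Frobenius bound.* The cumulant tensor lies in $(\mathbb R^d)^{\otimes2n}$ and is invariant under $O(d)$. By the first fundamental theorem of invariant theory, it is a linear combination of pairing tensors. These are the products of $n$ Kronecker deltas, one for each perfect matching of the $2n$ positions.

Given a matching, assign $n$ distinct index values to its pairs. Every other pairing tensor vanishes at the resulting multi-index. So each coefficient is an entry of the cumulant tensor, and its absolute value is at most $M_n$.

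There are at most $(2n)^n$ matchings, each pairing tensor has norm $d^{n/2}$, and $\gamma_n\le(8n^2)^n$. The lemma follows. ∎

In the next lemma, the first argument of the cumulant is viewed as an operator and the others as vectors. The cumulant is then a linear map from $(\mathbb R^d)^{\otimes n_0}$ to $(\mathbb R^d)^{\otimes(n_0+2q_1+\dots+2q_j)}$.

**Lemma 10.** *Let $n_0\ge1$, $j\ge0$ and $q_1,\dots,q_j\ge1$. If $n=n_0+q_1+\dots+q_j\le d/4$, then*

$$\big\|\kappa\big(P^{\otimes n_0},\mathrm{vec}\,P^{\otimes q_1},\dots,\mathrm{vec}\,P^{\otimes q_j}\big)\big\|_{op}\le(2n)^{4n}\,\alpha^{n_0/2}\prod_{i=1}^jK_{q_i}^{-1/2}.$$

*Proof.* Apply (4) to the $n$ copies of $P$, in groups $G_0,\dots,G_j$ of sizes $n_0,q_1,\dots,q_j$. There are at most $n^n$ partitions. Up to permutations of tensor positions, each partition contributes a tensor product of operators, one for each block.

Consider a block with $u$ elements in $G_0$ and $v$ elements outside it. Omitting for now the factor $(16n^3)^{u+v}$ from Lemma 9, we bound its operator norm as follows.

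- If $u=0$, the Frobenius bound gives $rd^{-v/2}$.
- If $u\ge2$, it gives $rd^{-(u+v)/2}\le\alpha^{u/2}d^{-v/2}$, because $1/d\le\alpha$.
- If $u=1$, the block is an $O(d)$-equivariant map $L$ with domain $\mathbb R^d$. Then $L^\top L$ is a multiple of the identity, so $\|L\|_{op}=\|L\|/\sqrt d$. This gives $\alpha d^{-v/2}\le\alpha^{1/2}d^{-v/2}$.

Let $b_0$ be the number of blocks with $u=0$. Regard these blocks as vertices, and merge all remaining blocks into one further vertex. The groups $G_1,\dots,G_j$ connect these $b_0+1$ vertices, and $G_i$ meets at most $q_i$ of them. Hence $b_0\le\sum_i(q_i-1)$.

Each partition therefore contributes at most

$$(16n^3)^n\,\alpha^{n_0/2}\prod_{i=1}^jr^{q_i-1}d^{-q_i/2}.$$

Since $r^{q-1}d^{-q/2}=K_q^{-1/2}$, summing over partitions completes the proof. ∎

### C.2 A dual certificate under exact invariance

Let $\mathcal S=\bigoplus_{e\le m}\bigoplus_{q\le p}(\mathbb R^d)^{\otimes q}$. Let $Q$ be the orthogonal projection on $\mathcal S$ that acts as $P^{\otimes q}$ on each summand. Let $W$ be a standard Gaussian vector in $\mathcal S$, independent of $P$.

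Symmetrizing each component of $(I-Q)W$ gives the Gaussian shifts of Definition 1. Symmetrization is linear, so it suffices to prove (2) with $T=(I-Q)W$.

For a polynomial $A(t)=\sum_\beta a_\beta t^\beta$ in orthonormal coordinates on $\mathcal S$, with scalar or matrix coefficients, define

$$\|A\|_*^2=\sum_\beta\beta!\,\|a_\beta\|^2,\qquad A^\sharp(W)=\sum_\beta a_\beta\,\mathrm{He}_\beta(W).$$

Here $\mathrm{He}_\beta$ are the monic Hermite polynomials. Their orthogonality relation and generating function give

$$\mathbb E\|A^\sharp(W)\|^2=\|A\|_*^2,\qquad \mathbb E\big[A^\sharp(W)e^{\langle t,W\rangle}\big]=A(t)\,e^{\|t\|^2/2}.\tag{6}$$

Homogeneous parts of different degrees are orthogonal for $\|\cdot\|_*$. If $A(t)=\langle z,t^{\otimes n}\rangle$, then

$$\|A\|_*\le\sqrt{n!}\,\|z\|,\tag{7}$$

with equality when $z$ is symmetric.

Put $H=-\langle t,Qt\rangle/2$. For a bounded function $Z$ of $P$ and small $t$, define

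$$\mathbb E_tZ=\frac{\mathbb E[Ze^H]}{\mathbb Ee^H}=\sum_{j\ge0}\frac1{j!}\,\kappa(Z,\underbrace{H,\dots,H}_j).\tag{8}$$

Let $[\cdot]_D$ denote the Taylor polynomial of degree $D$ at $t=0$. Define a polynomial $F$, and a linear operator $\mathcal M$ on polynomials of degree at most $D$, by

$$F=\big[\mathbb E_t(P-\alpha I)\big]_D,\qquad\mathcal MA=\big[\mathbb E_tA(t-Qt)\big]_D .$$

**Lemma 11.** *If $\mathcal MA=F$, then every polynomial $f$ of degree at most $D$ satisfies*

$$\big|\mathbb E\langle f(T),P-\alpha I\rangle\big|\le\|A\|_*\big(\mathbb E\|f(T)\|^2\big)^{1/2}.$$

*Proof.* We have $\langle t,T\rangle=\langle t-Qt,W\rangle$ and $\|t-Qt\|^2/2=\|t\|^2/2+H$. Conditioning on $P$ and applying (6),

$$\mathbb E\Big[\big(A^\sharp(W)-(P-\alpha I)\big)e^{\langle t,T\rangle}\Big]=e^{\|t\|^2/2}\,\mathbb E[e^H]\;\mathbb E_t\big[A(t-Qt)-(P-\alpha I)\big].$$

The last factor is $O(\|t\|^{D+1})$ because $\mathcal MA=F$. Differentiating at zero shows that $A^\sharp(W)-(P-\alpha I)$ is orthogonal to every monomial in $T$ of degree at most $D$. Thus

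$$\mathbb E\langle f(T),P-\alpha I\rangle=\mathbb E\langle f(T),A^\sharp(W)\rangle.$$

Cauchy–Schwarz and (6) finish the proof. ∎

### C.3 Proof of Theorem 5

If $\lambda>1$, then (2) follows from Cauchy–Schwarz, since $\|P-\alpha I\|^2\le r$. Assume $\lambda\le1$ and put $b=2pD\ge4$. Recall that $K_1=d$ and $K_2=\alpha^{-2}$. The definition of $\lambda$ gives

$$d\ge b^{24},\qquad b^4\sqrt\alpha\le b^{-8},\qquad\sum_{q=1}^pb^{4q}\sqrt{m/K_q}\le2b^{-8}\sqrt\lambda .\tag{9}$$

**Step 1: cumulants of $Q$.** For $a\ge1$ and $j\ge0$ with $a+j\le D$, consider the linear map

$$\Lambda_{a,j}=\kappa(Q^{\otimes a},\underbrace{\mathrm{vec}\,Q,\dots,\mathrm{vec}\,Q}_j):\ \mathcal S^{\otimes a}\to\mathcal S^{\otimes(a+2j)}.$$

The operator $Q^{\otimes a}$ is block diagonal. Its blocks have the form $P^{\otimes n_0}$ with $a\le n_0\le pa$. Different blocks have orthogonal images under $\Lambda_{a,j}$, so it suffices to bound the map on one block.

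Expand each $\mathrm{vec}\,Q$ over the pairs $(e,q)$. For fixed orders $q_1,\dots,q_j$, the $m^j$ choices of sources give copies of the same operator with orthogonal images. They contribute a factor $m^{j/2}$.

At most $pD\le d/4$ copies of $P$ occur, so Lemma 10 applies with $2n\le b$. Summing over the orders and using (9),

$$\|\Lambda_{a,j}\|_{op}\le(b^4\sqrt\alpha)^a\,(2b^{-8}\sqrt\lambda)^j .\tag{10}$$

**Step 2: $\mathcal M$ is invertible.** The operator $\mathcal M$ acts entrywise, so we may consider scalar polynomials. Let $A(t)=\langle z,t^{\otimes n}\rangle$ with $z$ symmetric. Then

$$A(t-Qt)=\sum_{a=0}^n(-1)^a\binom na\big\langle(Q^{\otimes a}\otimes I)z,\ t^{\otimes n}\big\rangle .$$

The term $a=0$ is $A(t)$ itself. By (8), $\mathcal M-I=\sum_{a\ge1,j\ge0}\mathcal M_{a,j}$, where

$$\mathcal M_{a,j}A=\frac{(-1)^{a+j}}{2^jj!}\binom na\big\langle(\Lambda_{a,j}\otimes I)z,\ t^{\otimes(n+2j)}\big\rangle$$

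if $a\le n$ and $n+2j\le D$, and $\mathcal M_{a,j}A=0$ otherwise.

We have $\binom na\le D^a$ and $\sqrt{(n+2j)!/n!}\le D^j$. By (7), (9) and (10),

$$\|\mathcal M_{a,j}A\|_*\le D^{a+j}\|\Lambda_{a,j}\|_{op}\|A\|_*\le4^{-a-j}\|A\|_* .$$

Each $\mathcal M_{a,j}$ sends distinct degrees to distinct degrees, so this bound holds for inhomogeneous $A$ as well. Hence $\mathcal M-I$ has operator norm at most $\frac13\cdot\frac43=\frac49$. It follows that $\mathcal M^{-1}$ exists and has norm at most $9/5$.

**Step 3: $F$ is small.** Expand $F$ by (8). The term $j=0$ vanishes because $\mathbb EP=\alpha I$.

For $1\le j\le D/2$, the coefficient tensor of the $j$-th term is $\kappa(P,\mathrm{vec}\,Q,\dots,\mathrm{vec}\,Q)$ times a scalar of modulus at most one. Viewed as a map on $\mathbb R^d$, this cumulant is a block of $\Lambda_{1,j}$. Its Frobenius norm is therefore at most $\sqrt d\,\|\Lambda_{1,j}\|_{op}$. By (7) and (10),

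$$\|F\|_*\le\sqrt d\;b^4\sqrt\alpha\sum_{j\ge1}\big(2Db^{-8}\sqrt\lambda\big)^j\le\sqrt r\sum_{j\ge1}\Big(\frac{\sqrt\lambda}4\Big)^j\le\frac{\sqrt{r\lambda}}3 .$$

**Step 4: conclusion.** The polynomial $A=\mathcal M^{-1}F$ satisfies $\|A\|_*\le\sqrt{r\lambda}$. Lemma 11 now gives (2).

Apply (2) to $f-\alpha I$, and write $\sigma^2=\mathbb E\|f(T)-\alpha I\|^2$. Then

$$\mathbb E\|f(T)-P\|^2\ge\sigma^2-2\sigma\sqrt{r\lambda}+r(1-\alpha)\ge r(1-\alpha-\lambda).\qquad∎$$

## Appendix D: The Reduction and the Corollaries

**Proof of Theorem 6.** Suppose that such an algorithm exists. Put $k_0=p2^p$. Take a $(p+1)$-uniform hypergraph on $d+k_0$ vertices with a planted clique of size $r+k_0$. We run the following procedure for each of the polynomially many vertex sets $S_0$ of size $k_0$. Label the vertices outside $S_0$ by $[d]$.

*Assigning hyperedges to coordinates.* A nonempty multiset $\beta$ of size at most $p$ from $[d]$ is determined by its support and its *pattern*, the list of its multiplicities in increasing order of index. There are fewer than $2^p$ patterns. To each pattern with $j$ entries, assign a subset of $S_0$ of size $p+1-j$, using disjoint subsets for different patterns.

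Let $E_\beta$ be the union of the support of $\beta$ and the subset assigned to its pattern. It has $p+1$ vertices, and the map $\beta\mapsto E_\beta$ is injective.

*Generating the shifts.* If $E_\beta$ is a hyperedge, set the $\beta$-coordinates of all $m$ shifts to zero. Otherwise, draw these $m$ coordinates from $\nu^{\otimes m}$ conditioned on not all being zero. Rotate all tensors by one uniformly random orthogonal matrix, run the algorithm, and rotate its output back.

*Correctness.* Suppose that $S_0$ lies in the planted clique, and let $S$ be the rest of that clique. Coordinates supported in $S$ are zero. For all other $\beta$, the events that $E_\beta$ is a hyperedge are independent and have probability $1/2=\nu(\{0\})^m$. The rotated tensors therefore have exactly the law in Definition 1.

With probability at least $2/3$, the output is at operator-norm distance less than $1/2$ from the coordinate projection onto $S$. Its diagonal entries then exceed $1/2$ exactly on $S$. Checking which of the candidate sets $S_0\cup S$ is a clique of the required size contradicts the conjecture. ∎

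**Proof of Corollary 7.** For part 1, both hypotheses of Theorem 3 hold with $K=2$ and $\eta=d^{-a}$, for large $d$, once $\gamma(p-2)>1$. Estimate $T_{1,p}$ to accuracy $\eta/20$ and minimize the empirical value of $\|P_V^{\otimes p}T_{1,p}\|$. The true value at the minimizer is at most $\eta/10$, so the minimizer is within $\eta$ of $P$.

For part 2, we have $K_p=O(d^{1-(2\gamma-1)(p-1)})$. Theorem 4 applies once $(2\gamma-1)(p-1)>1+2a$.

For part 3, we have $K_q\ge d$ for every $q$. Hence $\lambda\le(2pD)^{24p}d^{-\varepsilon}\to0$, and also $\alpha\to0$. Theorem 5 gives the lower bound. Finally, $d-r$ of the mean shifts $T_{e,1}$ almost surely span $U^\perp$. ∎

**Proof of Corollary 8.**

(i) On every target, $PX$ given $Y$ has law $N(YP\mu,P)$. This gives the stated error. The classifier is the Bayes rule for the target $X=YP\mu+N(0,I)$, so it is minimax.

(ii) The two classifiers can disagree only if $|\langle P\mu,X\rangle|\le t$ or $|\langle(\hat P-P)\mu,X\rangle|\ge t$. These events have probabilities at most $t/\|P\mu\|$ and $(\eta R\|\mu\|/t)^2$. Choose $t$ to make the two bounds equal.

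(iii) The error formula is immediate. Let $v=\mu/\|\mu\|$, and choose orthogonal matrices $O_i$ that map $v$ to the $i$-th standard basis vector. Let $f(T)$ have $i$-th column $O_i\,w(O_i^{-1}T)$, where $O_i^{-1}$ acts on each tensor in $T$.

The joint law of $(T,P)$ is rotation invariant. Hence

$$\mathbb E\langle f,P-\alpha I\rangle=d\,\mathbb E\langle w,(P-\alpha I)v\rangle,\qquad\mathbb E\|f\|^2=d\,\mathbb E\|w\|^2 .$$

By (2), $\mathbb E\langle w,Pv\rangle\le(\alpha+\sqrt{\alpha\lambda})(\mathbb E\|w\|^2)^{1/2}$. Multiplying by $\|\mu\|=\rho/\sqrt\alpha$ gives the claim. ∎
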